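# A Trichotomy for Cut Closures of Decision-Diagram-Free Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu and Davarnia proved that cut closures generated by maximal decision-diagram-free boxes converge to the convex hull of the points accepted by the diagrams. We ask which rates of convergence an individual instance can have. For every polytope in $\mathbb R^n$ and every finite family of forbidden polyhedra, we show that the number of rounds needed for accuracy $\varepsilon$ is $\Theta(\varepsilon^{-1/k})$ for an integer $1\le k\le n/2$, or $\Theta(\log(1/\varepsilon))$, or at most $(\log\log(1/\varepsilon))^{O(1)}$. Two polyhedral invariants determine the case and the exponent. All three cases occur for the maximal boxes of a single diagram, and the exponent $k$ occurs in dimension $2k$.

**Keywords:** Decision diagrams; $S$-free sets; Cut closures; Disjunctive programming; Convergence rates.

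## 1. Introduction

A convex region with no feasible point in its interior yields cutting planes [2]: one deletes its interior from a relaxation and convexifies what remains. Qiu and Davarnia [15] obtain such regions for mixed-integer nonlinear programs (MINLPs) from interval decision diagrams (IDDs). They expand balls into maximal decision-diagram-free (DD-free) boxes and prove that the resulting cut closures converge.

A diagram has only finitely many maximal DD-free boxes. Convergence is therefore an infinite process driven by a finite polyhedral input, and one may ask:

> *Which rates of convergence can such a process have, and what in the instance determines the rate?*

Linear convergence in every instance is a natural guess, because the limit is a polytope. We show instead that the error can be of exact order $t^{-2}$ or $t^{-3}$ after $t$ rounds. On the other hand, it is never of order $t^{-3/2}$, $(\log t)/t$, $e^{-\sqrt t}$, or $e^{-t^2}$.

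### 1.1. Review of Relevant Work

Convergence of iterated closures was established for mixed-integer programs by Owen and Mehrotra [14] and Del Pia and Weismantel [9]. It was extended to general families of forbidden sets by Averkov [1], to distance oracles by Bienstock et al. [5], and to DD-free sets in [15]. These theorems give no rate. Kojima and Takeda [13] give upper bounds on iteration counts for a different scheme, successive convex relaxation of quadratic systems.

Cook et al. [7] showed that split closures need not terminate. Basu et al. [3] and Del Pia [8] characterized finite rank in lattice-free settings through conditions on faces. Our lower bounds follow the method of [7], which tracks points that survive each round, and the traps of Section 4 are in the spirit of these facial conditions.

Recently, Bhardwaj and Narayanan [4] bounded pure-integer split rank polynomially. They compare a convex function of the slacks with its tangent and measure distances relative to the slacks. Propositions 3 and 4 use the same tangent mechanism. The potential in Proposition 4 adapts those of Karmarkar [12] and Iri and Imai [11]. The recursion of Section 3 resembles facial reduction [6], and its conclusion parallels Zuleger's theorem [17] that vector addition systems have either integer-degree polynomial or at least exponential complexity.

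### 1.2. Contributions

**Contributions to the MINLP literature.** Theorem 1 classifies the convergence of the closure defined by an arbitrary finite family of polyhedra. It assumes no lattice structure, genericity, or full-dimensionality. The bounds match in the first two cases. For nonterminating rational instances, the third case is determined up to the power of $\log\log(1/\varepsilon)$. To our knowledge, neither the integrality of the exponent nor either gap between the cases was known.

**Contributions to the DD literature.** Theorem 2 realizes each exponent by a small diagram in the least possible dimension. Proposition 1 shows that the oracle closure of [15] reproduces every finite family of polyhedra, so all these rates occur for that procedure. Corollary 1 shows that dual bounds can converge sublinearly only if the optimum is not unique.

Section 2 sets up the problem. Section 3 separates polynomial from linear convergence, and Section 4 separates linear from faster convergence. Section 5 combines the results and gives the examples.

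## 2. Preliminaries

### 2.1. Notation

We identify $x\in\mathbb R^n$ with $(1,x)\in\mathbb R^{n+1}$, so affine functions become linear forms. The cone generated by $A\subseteq\mathbb R^n$ in $\mathbb R^{n+1}$ is $\widehat A$, and $\operatorname{cone}(\emptyset)=\{0\}$. We write $|z|$ for the Euclidean norm, $d(z,A)$ for distance, and $(a)_+=\max\{a,0\}$. Implied constants may depend on the instance.

We use Hoffman's bound [10]: for a fixed consistent system of linear inequalities, the distance from a point to the solution set is at most a constant times its largest violation.

### 2.2. Problem Formulation

An *instance* consists of a polytope $P\subseteq\mathbb R^n$ and a finite nonempty family $\mathcal L$ of open polyhedra. Fix finite sets of forms such that
$$\widehat P=\{z: h(z)\ge0\ \ \forall h\in H_P\},\qquad L=\{x:h(x)<0\ \ \forall h\in H_L\}\quad(L\in\mathcal L).$$
We assume that $Q=P\setminus\bigcup_{L\in\mathcal L}L$ is nonempty, and put $K=\operatorname{conv}(Q)$. The closures are
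$$P_0=P,\qquad P_{t+1}=\bigcap_{L\in\mathcal L}\operatorname{conv}(P_t\setminus L).\tag{1}$$
They are decreasing polytopes containing the polytope $K$. We study
$$\delta_t=\max_{x\in P_t}d(x,K),\qquad R(\varepsilon)=\min\{t:\delta_t\le\varepsilon\}.$$

Write $\widehat K=\{z:g(z)\ge0\ \forall g\in G\}$ with $G$ finite, and set
$$M=|G|,\qquad \gamma(x)=\max_{g\in G}(-g(x))_+,\qquad \gamma_t=\max_{x\in P_t}\gamma(x).$$
Hoffman's bound gives $\gamma_t=\Theta(\delta_t)$.

### 2.3. Decision Diagram Overview

An IDD $\mathtt D$ is a layered graph whose arcs carry compact intervals. Each root-to-terminal path defines a hyperrectangle, and $\operatorname{Sol}(\mathtt D)$ is their union. Every finite union of compact hyperrectangles arises in this way. A convex set is *DD-free* if its interior misses $\operatorname{Sol}(\mathtt D)$.

Boxes are full-dimensional and may be unbounded. Every DD-free box lies in a maximal one, whose finite endpoints are endpoints of arc labels [15, Section 5.2]. Hence the maximal boxes are finite in number, and their interiors cover the complement of $\operatorname{Sol}(\mathtt D)$.

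Given $P$ and diagrams $\mathtt D^1,\dots,\mathtt D^m$, we distinguish three procedures.

- The *box closure* is (1) with the interiors of all maximal DD-free boxes of the diagrams. Here $Q=P\cap\bigcap_r\operatorname{Sol}(\mathtt D^r)$. Its lower bounds apply to any scheme that adds rounds of cuts from DD-free boxes, including intersection cuts.
- The *oracle closure* of [15] uses, in round $t$, one box for each vertex of $P_t$ and each diagram rejecting that vertex. The box is a maximal expansion of the largest DD-free $\ell_\infty$-ball centered at the vertex.
- The *pooled closure* generates boxes in the same way, but keeps them for later rounds.

The pool eventually stops growing, and from then on the pooled closure has the form (1). Its limit is the same hull as that of the box closure. Indeed, suppose a diagram rejects a vertex $v$ of the limit. Vertices of $P_t$ approach $v$, so some generated box contains $v$ in its interior. This is impossible, since the vertices of the limit of (1) avoid every member of the family.

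Conversely, diagrams can encode any instance.

**Proposition 1.** *For every instance, the sequence (1) is affinely isomorphic to the oracle closure of some IDDs, whichever maximal expansions are chosen. If all members of $\mathcal L$ are open boxes, the dimension need not increase.*

*Proof.* Adjoin a coordinate $y_h=h(x)$ for each $h\in\bigcup_LH_L$. This step is unnecessary for boxes. Each $L$ then agrees on the image of $P$ with a bounded open box $B_L$. Choose a compact box $\mathcal D$ containing this image and the closures of all $B_L$ in its interior, and let $\operatorname{Sol}(\mathtt D^L)=\mathcal D\setminus B_L$.

The set $B_L$ is a connected component of the complement of $\operatorname{Sol}(\mathtt D^L)$. Hence the oracle returns its closure at every point of $B_L$. If $P_t$ has no vertex in $B_L$, then $\operatorname{conv}(P_t\setminus B_L)=P_t$, and omitting $B_L$ changes nothing. ∎

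### 2.4. Illustrative Example

Let $S=\{(1,-1),(-1,1)\}$ and $P=\operatorname{conv}(S\cup\{(-1,-1)\})$. Consider separately three diagrams with solution sets
$$S\cup[0,1]^2,\qquad S\cup\{(\tfrac12,\tfrac12)\},\qquad S.$$
Each gives $K=\operatorname{conv}(S)$. Section 5 shows that the three box closures respectively have error $\Theta(1/t)$, converge exactly linearly, and terminate. Thus $P$ and $K$ alone do not determine the rate.

## 3. Polynomial Rates of Convergence

We define an invariant called the order and show that, when finite, it is the exponent of convergence.

### 3.1. The Order of an Instance

A *selection* is a set of forms
$$\Sigma=H_P\cup\{h_L:L\in\mathcal L\}\cup\{-g^*\},\qquad h_L\in H_L,\quad g^*\in G.$$
It specifies one way to avoid each forbidden set and one inequality of $K$ to reverse. Starting from $G_0=G$, define
$$\begin{aligned}
V_j&=\{z:g(z)=0\ \ \forall g\in G_j\},&
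\Sigma_j&=\{h\in\Sigma:h=0\text{ on }V_j\},\\
Z_j&=\{z:h(z)\ge0\ \ \forall h\in\Sigma_j\},\quad&
G_{j+1}&=\{g\in G_j:g=0\text{ on }Z_j\}.
\end{aligned}$$

**Definition 1 (Depth and order).** Stage $j$ *passes* if every $g\in G_j$ is nonnegative on $Z_j$. The *depth* of $\Sigma$ is the first stage that fails, or $\infty$ if none does. The *order* of the instance is the minimum depth of a selection.

**Lemma 1.** *The following hold for every selection.*

1. *We have $V_0=\{0\}$ and $V_j\subseteq Z_j\subseteq V_{j+1}$. Stage $0$ passes. If all stages before $j$ pass, then $g^*\in G_j$.*
2. *If the depth $k$ is finite, then $\dim V_{j+1}\ge\dim V_j+2$ for $j<k$. In particular, $1\le k\le n/2$.*
3. *If every point of $Q$ at which some $g\in G$ vanishes is a vertex of $K$, then the depth is infinite.*

*Proof.* (1) The cone $\widehat K$ is pointed, so $V_0=\{0\}$. The inclusions follow from the definitions, and $Z_0\subseteq\widehat K$. If $g^*\in G_j$, then $-g^*\in\Sigma_j$, so passing stage $j$ forces $g^*\in G_{j+1}$.

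(2) If $Z_i=V_i$, then stage $i$ passes and all later stages repeat it. Hence $Z_i\ne V_i$ for $i\le k$. Let $j<k$, pick $z\in Z_j\setminus V_j$, and suppose that $V_{j+1}=V_j+\mathbb Rz$. Every $h\in\Sigma_j\setminus\Sigma_{j+1}$ then has $h(z)>0$. Thus each $w\in Z_{j+1}$ satisfies $w+\lambda z\in Z_j\subseteq V_{j+1}$ for large $\lambda$. This gives $Z_{j+1}=V_{j+1}$, a contradiction. Finally, a nonzero form vanishes on $V_k$, so $2k\le\dim V_k\le n$.

(3) Here $Z_0$ is the cone over a convex subset of $Q\cap\{g^*=0\}$. It is therefore $\{0\}$ or an extreme ray of $\widehat K$. Hence $\dim V_1\le1$, and (2) applies. ∎

Put $m_j(z)=\max_{g\in G_j}|g(z)|$. Every $h\in\Sigma_j$ lies in the span of $G_j$. For $g\in G_{j+1}$, Farkas' lemma writes both $g$ and $-g$ as nonnegative combinations of $\Sigma_j$. Only finitely many such systems occur. Hence there is one constant $\beta\ge1$ such that $m_0\le\beta$ on $P$ and, at every stage before the depth of any selection,
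$$|h(z)|\le\beta\,m_j(z)\quad(h\in\Sigma_j),\qquad
m_{j+1}(z)\le\beta\max_{h\in\Sigma_j}(-h(z))_+ .\tag{2}$$

### 3.2. Lower Bound

A selection of finite depth yields polynomial curves of surviving points.

**Proposition 2.** *If some selection has finite depth $k$, then $\gamma_t=\Omega(t^{-k})$.*

*Proof.* For $j<k$, choose $z_j\in\operatorname{relint}(Z_j)$. Since stage $j$ passes, $g(z_j)>0$ for all $g\in G_j\setminus G_{j+1}$. Choose $z_k\in Z_k$ and $\bar g\in G_k$ with $\bar g(z_k)<0$, and put $z(\tau)=\sum_{j=0}^k\tau^{k-j}z_j$.

For $h\in\Sigma_k$, let $z^h(\tau)=z(\tau)$. For $h\in\Sigma_{i-1}\setminus\Sigma_i$ with $1\le i\le k$, choose $w\in V_i$ such that $h(z_i+w)>0$, and let
$$z^h(\tau)=z(\tau)+\tau^{k-i}w.$$
Since $h(z_j)\ge0$ whenever $h\in\Sigma_j$, we have $h(z^h(\tau))\ge0$ for large $\tau$ in both cases.

We claim that, for a suitable $\Delta>0$ and all large $\tau$,
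$$z^{h'}(\tau+\Delta)-z^h(\tau)\in\widehat K\qquad\forall h,h'\in\Sigma.\tag{3}$$
If $g\in G_k$, then $g(z^h(\tau))=g(z_k)$ for all $h$ and $\tau$, so $g$ vanishes on the difference. If $g\in G_j\setminus G_{j+1}$ with $j<k$, then $g$ vanishes on $V_j$, and
$$g(z^h(\tau))=g(z_j)\tau^{k-j}+b_h\tau^{k-j-1}+\text{lower-order terms}.$$
The value of $g$ on the difference is thus a polynomial of degree at most $k-j-1$. Its coefficient in that degree is $(k-j)\Delta g(z_j)+b_{h'}-b_h$, which is positive for large $\Delta$. This proves (3).

By Lemma 1, $z_0\in\widehat K\setminus\{0\}$. The homogenizing coordinate of $z^h(\tau)$ is therefore positive and of order $\tau^k$ for large $\tau$. Dividing by it gives points $x^h(\tau)\in\mathbb R^n$ such that, for all $\tau\ge\tau_0$,
$$h(x^h(\tau))\ge0,\qquad x^{h'}(\tau+\Delta)\in\operatorname{conv}(K\cup\{x^h(\tau)\}).$$

Taking $h\in H_P$ shows that all points $x^{h'}(\tau_0+\Delta)$ lie in $P$. Taking $h=h_L$, and using $K\subseteq\operatorname{conv}(P_t\setminus L)$, shows inductively that all points $x^{h'}(\tau_0+(t+1)\Delta)$ lie in $P_t$. They violate $\bar g\ge0$ by $\Omega(t^{-k})$. ∎

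### 3.3. Upper Bounds

For the matching bound we use a convex potential with kinks at $k$ different scales. As in Doob's upcrossing inequality, crossing a kink gives a gain that is linear in the distance moved.

**Proposition 3.** *If the order $k$ is finite, then $\gamma_t=O(t^{-k})$.*

*Proof.* Fix $t$ with $s=\gamma_t>0$, and define $c\in(0,1)$ by $s=4\beta c^k$. We show that $O(1/c)$ further rounds bring the violation below $3s/4$. Summing over successive reductions then gives $R(\varepsilon)=O(\varepsilon^{-1/k})$, as required.

Call a form $h$ *detected at $x$* if, for some selection and some $j<k$,
$$h\in\Sigma_j,\qquad m_j(x)\le\beta c^j,\qquad h(x)\le-c^{j+1}.$$

*Claim.* If $x\in P$ and $\gamma(x)>s/4$, then for some $L$ every form in $H_L$ is detected at $x$.

Otherwise, select an undetected $h_L$ for each $L$, and select $g^*$ with $g^*(x)=-\gamma(x)$. We have $m_0(x)\le\beta$. If $m_j(x)\le\beta c^j$ with $j<k$, then $h(x)>-c^{j+1}$ for all $h\in\Sigma_j$, and (2) gives $m_{j+1}(x)\le\beta c^{j+1}$. Since $g^*\in G_k$, we obtain $\gamma(x)\le\beta c^k=s/4$. This proves the claim.

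For each selection, each $j<k$, and each $h\in\Sigma_j$, put $\sigma=\sum_{g\in G_j}g$ and define the convex function
$$f_{\Sigma,j,h}(y)=\left(\frac{|h(y)+c^{j+1}/2|-\beta\sigma(y)}{c^j}+M\beta^2\right)_+.$$
On $P_t$ we have $m_j\le\sigma+2Ms$, so (2) gives $f_{\Sigma,j,h}\le10M\beta^2$. The sum $f$ of all these functions thus satisfies $0\le f\le C$ on $P_t$, with $C$ independent of $t$.

Suppose $(\Sigma,j)$ detects $h$ at $x$. Then $\beta\sigma(x)/c^j\le M\beta^2$, so the affine function
$$a(y)=\frac{-h(y)-c^{j+1}/2-\beta\sigma(y)}{c^j}+M\beta^2$$
supports $f_{\Sigma,j,h}$ at $x$. Moreover,
$$f_{\Sigma,j,h}(y)\ge a(y)+c\qquad\text{whenever }h(y)\ge0.\tag{4}$$

Let $\Psi=f+4C\gamma/s$, which takes values in $[0,5C]$ on $P_t$. Suppose $r\ge t$ and $\gamma_{r+1}\ge3s/4$, and let $x$ maximize $\Psi$ over $P_{r+1}$. Then $\Psi(x)\ge3C$, so $\gamma(x)\ge s/2$. Take $L$ from the claim.

Add supporting affine functions at $x$ for all summands of $\Psi$, using those in (4) for the forms of $H_L$. The sum supports $\Psi$ at $x$, and $\Psi$ exceeds it by at least $c$ outside $L$. Because $x\in\operatorname{conv}(P_r\setminus L)$,
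$$\max_{P_{r+1}}\Psi\le\max_{P_r}\Psi-c.$$
This can happen at most $5C/c$ times. ∎

When the order is infinite, a multiplicative potential gains a constant factor in each round.

**Proposition 4.** *If the order is infinite, then $\gamma_t=O(b^t)$ for some $b<1$.*

*Proof.* Let $q=M+1$ and
$$\Phi(x)=\inf_{\tau>\gamma(x)}\frac{\tau^q}{\prod_{g\in G}(\tau+g(x))}.$$
This function vanishes on $K$ and is bounded on $P$. Fix $x\in P\setminus K$. The infimum is attained at some $\tau$. With $u_g=\tau+g(x)$, stationarity gives
$$\sum_{g\in G}\tau/u_g=q.\tag{5}$$
The smallest $u_g$ equals $\tau-\gamma(x)$, so (5) yields $\gamma(x)<\tau\le q\gamma(x)$. Consequently $\Phi(x)\ge\gamma(x)^q/((q+1)\beta)^M$. It therefore suffices to show that $\sup_{P_t}\Phi$ decreases geometrically.

Put $\|v\|_x=\max_g|g(v)|/u_g$ and $c_0=1/(2(q+1)\beta^2)$. We first show that some $L$ contains every $y$ with $\|y-x\|_x\le c_0$. Otherwise, for each $L$ choose such a point $y_L$ and a form $h_L\in H_L$ with $h_L(y_L)\ge0$. Complete the selection with a form $g^*$ satisfying $g^*(x)=-\gamma(x)$.

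Take $j$ with $G_{j+1}=G_j$, and let $m=m_j(x)\ge\gamma(x)$. If $h_L\in\Sigma_j$, then (2) gives
$$-h_L(x)\le|h_L(y_L-x)|\le\beta c_0(\tau+m)\le\beta c_0(q+1)m.$$
The other forms of $\Sigma_j$ are nonnegative at $x$. The second inequality in (2) now gives $m\le m/2$, a contradiction.

Next suppose that $x\in P_{t+1}$ and $\sup_{P_t}\Phi=(1+\eta)\Phi(x)$ with $0\le\eta\le1$. For $y\in P_t$, choose $\tau'>\gamma(y)$ at which the ratio defining $\Phi(y)$ is at most $(1+\eta)\Phi(x)$. Set
$$r_0=1+\eta,\qquad r_g=\frac{\tau'+g(y)}{u_g},\qquad\rho=\frac{\tau'}{\tau}.$$
Then $\rho^q\le r_0\prod_gr_g$. By (5),
$$W(y):=r_0+\sum_gr_g-q\rho=\eta+\sum_g\frac{g(y-x)}{u_g},$$
so $W$ is affine in $y$ and $W(x)=\eta$.

Replace $r_0$ and $r_g$ by two copies of $\sqrt{r_0r_g}$ and apply the arithmetic–geometric mean inequality. This gives $W\ge(\sqrt{r_g}-\sqrt{r_0})^2$, and hence $|r_g-1|\le\eta+W+3\sqrt W$. We also have
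$$q|\rho-1|\le\eta+W+\sum_g|r_g-1|,\qquad
\frac{g(y-x)}{u_g}=(r_g-1)-\frac{\tau}{u_g}(\rho-1).$$
Since $\tau/u_g\le q$, it follows that
$$\|y-x\|_x\le(q+1)\left(\eta+W(y)+3\sqrt{W(y)}\right).$$

Write $x$ as a convex combination of points of $P_t\setminus L$ and average this inequality. Concavity of the square root gives $c_0\le5(q+1)\sqrt\eta$. Thus, with $\eta_0=(c_0/(5q+5))^2$, we have $\sup_{P_{t+1}}\Phi\le(1+\eta_0)^{-1}\sup_{P_t}\Phi$. ∎

**Remark 1.** Lemma 1 and Propositions 3 and 4 use only that $K$ is a polytope containing $Q$.

## 4. Linear and Superlinear Convergence

We now identify the obstruction to superlinear convergence. The upper bound proceeds by induction on dimension, so we work with cones.

### 4.1. Traps

A *conic system* $(T,\mathcal H)$ in a Euclidean space $E$ consists of a pointed polyhedral cone $T$ and a finite family $\mathcal H$ of finite sets of linear forms. Put
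$$U_H=\{z:h(z)<0\ \ \forall h\in H\}.$$
The system of an instance has $T=\widehat K$ and $\mathcal H=\{H_L:L\in\mathcal L\}\cup\{\{h\}:h\in H_P\}$.

For a face $F$ of $T$, including $F=\{0\}$ and $F=T$, let $T_F=T+\operatorname{span}F$. We say that $H$ *covers* $F$ if all its forms are nonpositive on $F$. In that case, let $H_F=\{h\in H:h=0\text{ on }F\}$.

**Definition 2 (Trap).** A *trap at $F$* is a finite set $X\subseteq E$ with $X\not\subseteq T_F$ such that
$$X\subseteq T_F+\operatorname{cone}(X\setminus U_{H_F})\qquad\text{for every }H\in\mathcal H\text{ covering }F.$$

Let $\pi$ be the orthogonal projection onto $(\operatorname{span}F)^\perp$. The *quotient at $F$* is the conic system $(\pi T,\{H_F:H\text{ covers }F\})$. Its faces are the sets $\pi F'$ for faces $F'\supseteq F$. If $H$ covers $F'$, then it covers $F$, the set $H_F$ covers $\pi F'$, and $(H_F)_{\pi F'}=H_{F'}$. A trap at $\pi F'$ is therefore a trap at $F'$. In particular, quotients of trap-free systems are trap-free.

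**Proposition 5.** *If the system of an instance has a trap, then $\gamma_t=\Omega(a^t)$ for some $a>0$.*

*Proof.* Let $X$ be a trap at $F$, and fix $y\in\operatorname{relint}F$. We claim that there are $\lambda>1$ and $\tau_0>0$ such that, for every $\tau\ge\tau_0$, every convex cone $C\supseteq T$, and every $H\in\mathcal H$,
$$X+\tau y\subseteq C\quad\Longrightarrow\quad X+\lambda\tau y\subseteq T+\operatorname{cone}(C\setminus U_H).\tag{6}$$

If $H$ covers $F$, put $X_H=X\setminus U_{H_F}$ and $y_H=0$. Otherwise, put $X_H=X$ and choose $y_H\in F$ such that $h(y+y_H)>0$ for some $h\in H$. In both cases, $w+\tau(y+y_H)\in C\setminus U_H$ for all $w\in X_H$ once $\tau$ is large.

Each $v\in X$ has a fixed representation $v=v'+\sum_{w\in X_H}\mu_ww$ with $v'\in T_F$ and $\mu_w\ge0$. Then
$$v+\lambda\tau y=\sum_w\mu_w\bigl(w+\tau(y+y_H)\bigr)+(v'+\tau y)+\tau\Bigl((\lambda-1)y-\sum_w\mu_w(y+y_H)\Bigr).$$
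Because $y\in\operatorname{relint}F$, the second term lies in $T$ for large $\tau$, and the third lies in $F$ for large $\lambda$. This proves (6).

Applying (6) with $C=E$ and the singletons from $H_P$ gives $X+\lambda\tau_0y\subseteq\widehat P$. Applying it repeatedly with $C=\widehat P_t$ gives
$$X+\lambda^{t+1}\tau_0y\subseteq\widehat P_t.\tag{7}$$
Some $v\in X$ violates a form $g\in G$ that vanishes on $F$. Normalizing $v+\lambda^{t+1}\tau_0y$ gives $\gamma_t=\Omega(\lambda^{-t})$. ∎

The system of an instance has no trap at $\{0\}$. In that case $y=0$, and (7) would contradict the convergence proved in Section 3.

### 4.2. Convergence without Traps

Transferring cuts from a quotient to the original system introduces errors. To control them, we record a derivation as a sequence of functions.

**Definition 3 (Chain).** A *chain* is a sequence $f_0=0,f_1,\dots,f_m$ of finite, nonnegative, sublinear functions vanishing on $T$ such that, for each $i<m$, some $H\in\mathcal H$ satisfies
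$$f_{i+1}\le f_i\quad\text{on }E\setminus U_H.$$
Its *length* is $m$. Its *size* is the maximum of $1$ and the Lipschitz constants of the $f_i$. It has *accuracy $s$* if $d(z,T)\le s|z|+f_m(z)$ for all $z$.

For the system of an instance, induction shows that $f_i$ vanishes on $\widehat P_i$. A chain of length $m$ and accuracy $s$ therefore certifies that $\gamma_m=O(s)$.

**Lemma 2.** *A conic system with no trap at $\{0\}$ has chains of every positive accuracy.*

*Proof.* We may assume $E\ne\{0\}$, in which case $\mathcal H\neq\emptyset$. Let $H_0,H_1,\dots$ cycle through $\mathcal H$, and put
$$C_0=E,\qquad C_{i+1}=T+\operatorname{cone}(C_i\setminus U_{H_i}).$$
These are decreasing polyhedral cones containing $T$.

Their lineality spaces eventually equal some subspace $W$. Since $W$ is then a face of $C_i$, we have $W\subseteq T+\operatorname{cone}(W\setminus U_H)$ for every $H$. If $W\ne\{0\}$, generators of $W$ and of the cones $W\cap\{h\ge0\}$, for $h\in\bigcup\mathcal H$, would together form a trap. Hence $C_i$ is eventually pointed.

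Let $C=\bigcap_iC_i$. For $v\in C$ and $H\in\mathcal H$, Carathéodory's theorem writes $v$, for infinitely many $i$, as an element of $T$ plus at most $\dim E$ elements of $C_i\setminus U_H$. Pointedness bounds the summands, so passing to a limit gives $v\in T+\operatorname{cone}(C\setminus U_H)$. If $v\notin T$ spanned an extreme ray of $C$, it would therefore avoid every $U_H$, and $\{v\}$ would be a trap. Thus $C=T$.

If $z\notin U_{H_i}$, choose $h\in H_i$ with $h(z)\ge0$. Hoffman's bound gives a constant $\kappa_i>0$ with
$$d(z,C_{i+1})\le d(z,C_i\cap\{h\ge0\})\le\kappa_i\,d(z,C_i).$$
Positive multiples of the functions $d(\cdot,C_i)$ therefore form a chain ending in $d(\cdot,C_m)$. For large $m$, every unit vector of $C_m$ is within $s$ of $T$. Projecting $z$ onto $C_m$ then gives $d(z,T)\le s|z|+d(z,C_m)$. ∎

The next proposition amplifies a fixed accuracy by treating the faces in order of increasing dimension. Write $N_a(s)=\lceil(\log\log(1/s))^a\rceil$.

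**Proposition 6.** *For every trap-free conic system there is $a\ge1$ with the following property. For all small $s>0$, some chain has accuracy $s$, length at most $N_a(s)$, and size at most $s^{-N_a(s)}$.*

*Proof.* We use induction on $D=\dim E$, the case $D=0$ being trivial. Fix an exponent $a$ that works for the quotients at all nonzero faces.

Let $s$ be small and $N=N_a(s)$. We show how to turn any chain of accuracy $s$ into one of accuracy
$$s^{\,1+1/(2(N+2)^D)},\tag{8}$$
adding $O(N)$ to its length and multiplying its size by $s^{-O(1)}$. All constants and smallness conditions below depend only on the system.

Let $p$ denote the last function of the current chain. It will only increase during the construction, so throughout
$$d(z,T)\le s|z|+p(z).\tag{9}$$
For each face $F$, put
$$d_F(z)=d(z,T_F),\qquad e_F(z)=d(z,\operatorname{span}F),\qquad w_F(z)=s|z|+e_F(z).$$

*Step 1: a linear substitute for $w_F$.* Since the quotient cone is pointed, there is a linear form $\ell_F$ that vanishes on $F$ and satisfies $\ell_F\ge e_F$ on $T_F$. By Lipschitz continuity, $e_F\le\ell_F+\kappa_0d(\cdot,T)$ for a constant $\kappa_0$.

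For $F=\{0\}$ and $\kappa_0s\le1/2$, this and (9) give $|z|\le2\ell_{\{0\}}(z)+2\kappa_0p(z)$. Hence the linear form $\psi_F=\ell_F+2(\kappa_0+1)s\,\ell_{\{0\}}$ is nonnegative on $T$ and satisfies, for a constant $\kappa$,
$$w_F-\kappa p\le\psi_F\le\kappa w_F.\tag{10}$$

*Step 2: processing the faces.* Let $\theta_j=s^{1/(N+2)^j}$. Then $\theta_{j-1}=\theta_j^{N+2}$, and $N\theta_D\to0$ as $s\to0$. In order of increasing dimension, we arrange that each face satisfies
$$d_F\le2\theta_{\dim F}\,w_F+p.\tag{11}$$
For $F=\{0\}$ this follows from (9). Now let $\dim F=j\ge1$.

Suppose $H$ covers $F$ and $z\in U_{H_F}\setminus U_H$, so that $z$ is forbidden in the quotient but not by $H$. Some $h\in H\setminus H_F$ has $h(z)\ge0$, and
$$F'=T\cap\operatorname{span}F\cap\{h\ge0\}$$
is a proper face of $F$. Hoffman's bound and (9) give $e_{F'}(z)\le\kappa_1(w_F(z)+p(z))$ for a constant $\kappa_1$.

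Put $\vartheta=2(\kappa_1+1)\theta_{j-1}$. Using (11) for $F'$ and then (10), we obtain, for small $s$,
$$d_F(z)\le d_{F'}(z)\le\vartheta\bigl(w_F(z)+p(z)\bigr)+p(z)\le\vartheta\psi_F(z)+2p(z).\tag{12}$$
The last inequality holds on all of $E$. In particular, $\vartheta\psi_F+2p\ge0$ everywhere.

By induction, the quotient at $F$ has a chain $\varphi_0,\dots,\varphi_m$ of accuracy $\theta_j$, length $m\le N$, and size at most $\Lambda=\theta_j^{-N}$. Compose its functions with $\pi$. Then $0\le\varphi_i\le\Lambda d_F$ and $\varphi_m\ge d_F-\theta_je_F$. If its step $i$ uses $H_F$, then (12) gives
$$\varphi_{i+1}\le\varphi_i+\Lambda(\vartheta\psi_F+2p)\quad\text{on }E\setminus U_H.$$
Consequently, the functions
$$f_i=(\varphi_i-i\Lambda\vartheta\psi_F)_++\bigl(1+2(m-i)\Lambda\bigr)p$$
satisfy $f_{i+1}\le f_i$ on $E\setminus U_H$. They are nonnegative and sublinear, and they vanish on $T$.

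Since $f_0=(1+2m\Lambda)p$, we may multiply the current chain by $1+2m\Lambda$ and append $f_1,\dots,f_m$. We have $N\Lambda\vartheta\kappa=O(N\theta_j^2)\le\theta_j$ for small $s$, so
$$f_m\ge p,\qquad f_m\ge d_F-2\theta_jw_F.$$
Thus (11) holds with $f_m$ as the new $p$, and the earlier inequalities persist. The length has grown by at most $N$. The size has grown by a factor $O(N\Lambda)\le\theta_j^{-N-2}\le1/s$.

*Step 3: combining the faces.* Given $z$, let $F$ be the face whose relative interior contains the point of $T$ nearest to $z$. Then $d(z,T)=d_F(z)=e_F(z)$. For $\theta_D\le1/16$, inequality (11) gives
$$d(z,T)\le4\theta_Ds|z|+2p(z)\le\sqrt{\theta_D}\,s|z|+2p(z).$$
Multiplying the chain by two yields accuracy (8).

*Step 4: iteration.* Lemma 2 supplies a chain of sufficiently small fixed accuracy. Given a target $s$, put $N=N_a(s)$. Until the target is reached, each application of (8) multiplies the logarithm of the reciprocal accuracy by at least $1+1/(2(N+2)^D)$. Hence $O(N^{D+1})$ applications suffice. The final length is $O(N^{D+2})$ and the final size is $s^{-O(N^{D+1})}$. The proposition follows with exponent $a(D+2)+1$. ∎

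## 5. Classification of Cut Closures

### 5.1. The Trichotomy

**Theorem 1.** *Every instance satisfies exactly one of the following.*

1. *Its order is an integer $k$. Then $1\le k\le n/2$, $\delta_t=\Theta(t^{-k})$, and $R(\varepsilon)=\Theta(\varepsilon^{-1/k})$.*
2. *Its order is infinite and it has a trap. Then $\delta_t=e^{-\Theta(t)}$ and $R(\varepsilon)=\Theta(\log(1/\varepsilon))$.*
3. *It has no trap. Then $R(\varepsilon)\le(\log\log(1/\varepsilon))^{O(1)}$. If the data are rational, then either $P_t=K$ for some $t$, or $R(\varepsilon)=\Omega(\log\log(1/\varepsilon))$.*

*In particular, these are the only possible rates for box closures and pooled closures of IDDs.*

*Proof.* The conclusions of case 1 follow from Lemma 1 and Propositions 2 and 3. Those of case 2 follow from Propositions 4 and 5. Proposition 6 gives the upper bound in case 3. That bound is incompatible with Proposition 2, so a trap-free instance has infinite order and the cases are disjoint.

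For the last lower bound, we use that the vertex and facet complexities of a rational polyhedron differ by a factor of at most $4n^2$ [16, Theorem 10.2]. Each round takes convex hulls of the sets $P_t\cap\{h\ge0\}$ and intersects the results. The vertices of $P_t$ therefore have encoding length $2^{O(t)}$. If $\gamma_t>0$, it is attained at a vertex, so $\gamma_t\ge2^{-2^{O(t)}}$. ∎

**Remark 2.** For rational data, the case and the exponent are computable. The order requires finitely many linear programs. A trap at $F$ exists exactly when the quotient at $F$ has a trap at $\{0\}$. To test this, run $\dim E+1$ cycles of the recursion in Lemma 2 on the quotient. If the resulting cone is not pointed, its lineality space was constant during some cycle, which yields a trap. If it is pointed, a trap exists exactly when some vector outside the quotient cone avoids all the forbidden cones. This follows from the extreme-ray argument in Lemma 2, because every trap lies in every $C_i$.

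### 5.2. Realization by Decision Diagrams

Every exponent permitted by Theorem 1 occurs.

**Theorem 2.** *For every $k\ge1$, there are a rational simplex in $\mathbb R^{2k}$ and an IDD with $2k+1$ paths whose box closure satisfies $\delta_t=\Theta(t^{-k})$. The same rate occurs in $\mathbb R^{2k}$ for the oracle closure of a suitable family of IDDs.*

*Proof.* Consider the standard simplex with barycentric coordinates $a_1,b_1,\dots,a_k,b_k,\zeta$. Put $s_j=a_j+b_j$ for $j\le k$, put $s_{k+1}=\zeta$, and define
$$x_j^\pm=\pm(a_j-b_j)-s_{j+1}\qquad(1\le j\le k).$$
These $2k$ values determine $s_2,\dots,s_{k+1}$ and all differences $a_j-b_j$. They are therefore affine coordinates. Let $P\subseteq\mathbb R^{2k}$ be the simplex in these coordinates, and let $K$ be its facet $\zeta=0$. Choose a diagram with
$$\operatorname{Sol}(\mathtt D)=\operatorname{ext}(K)\cup[0,1]^{2k}.$$

Since $x_j^++x_j^-=-2s_{j+1}$, the cube meets $P$ only at the origin, where $a_1=b_1=1/2$. Hence $Q=\operatorname{ext}(K)\cup\{0\}$, and its hull is indeed $K$. Take the barycentric coordinates as $H_P$, and let $G=H_P\cup\{-\zeta\}$. Define the subspaces
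$$W_j=\{\zeta=0,\ a_i=b_i=0\ \ \forall i>j\}\subseteq\mathbb R^{2k+1}.$$

*Every selection has depth at least $k$.* Let $\Sigma$ have finite depth. Since $Q$ is finite and $\dim V_1\ge2$, the cone $Z_0$ is the ray representing the origin. Thus all forms of $\Sigma$ are nonnegative at the origin.

Let $\xi$ be one of the coordinates $x_j^\pm$. For small $\rho$, the box $[-\rho,\rho]^{2k}\cap\{\xi\le0\}$ is DD-free. A maximal box containing it still has the side $\xi\le0$, and all its other defining forms are negative at the origin. Therefore $\xi\in\Sigma$.

Now suppose $j<k$ and $V_j\subseteq W_j$, as holds for $j=0$. Then $\Sigma_j$ contains $\zeta$ and the forms $a_i,b_i,x_i^\pm$ for $i>j$. These force $s_{j+2}=\dots=s_{k+1}=0$ on $Z_j$. Hence $Z_j\subseteq W_{j+1}$ and $V_{j+1}\subseteq W_{j+1}$. Stage $j$ passes, because $G_j\cap H_P\subseteq\Sigma_j$ and $\zeta=0$ on $Z_j$.

*Some selection has depth $k$.* The interior of each maximal DD-free box misses the cube. The box therefore has a defining form $\xi-u$ with $u\le0$, or $l-\xi$ with $l\ge1$, for some coordinate $\xi$. Select such a form for each box, and take $g^*=-\zeta$. Each selected box form is either a coordinate or positive at the origin.

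The origin satisfies this selection, so $V_1=W_1$. If $V_j=W_j$ with $j\ge1$, then $\Sigma_j$ consists exactly of $\zeta$ and the forms $a_i,b_i,x_i^\pm$ for $i>j$. For $j<k$, the vector with $a_{j+1}=b_{j+1}=1$ and all other barycentric coordinates zero lies in $Z_j$. Thus $V_{j+1}=W_{j+1}$. Finally, $\Sigma_k=\{\zeta\}$ and $-\zeta\in G_k$, so stage $k$ fails.

The order is $k$. Theorem 1 and Proposition 1 complete the proof. ∎

We return to Section 2.4. The first diagram is the case $k=1$ above.

For the second diagram, $Q=S$, so the order is infinite by Lemma 1(3). A box containing $K$ has $(\frac12,\frac12)$ in its interior, so no DD-free box covers the face $\widehat K$. The vertex $(-1,-1)$ of $P$ therefore forms a trap at this face, and case 2 holds.

For the third diagram, the box $\{x_1\le1,\ x_2\le1\}$ gives $P_1=K$, and case 3 holds.

Case 3 also contains instances that do not terminate.

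**Proposition 7.** *There is a rational trap-free instance with $P_t\neq K$ for all $t$. By Proposition 1, the same behavior occurs for an oracle closure of IDDs.*

*Proof.* Let $P=[-1,1]^2$, and let $\mathcal L$ consist of
$$A^\pm=\{\pm x_2>0,\ x_1<\tfrac12\},\qquad B^\pm=\{\pm x_2>0,\ x_1>0\},\qquad C=\{|x_2|<-x_1\}.$$
Then $K=[0,1]\times\{0\}$. If the origin is interior to $P_t$, so is $(\frac34,0)$. The set $P_t\setminus A^\pm$ then contains a half-disc centered at the origin and a point strictly on the other side of its diameter. The sets $B^\pm$ and $C$ each remove only a quarter-disc. Hence the origin is interior to $P_{t+1}$, and the closure never terminates.

Suppose $X$ is a trap at a nonzero face $F$. If $F$ corresponds to the origin, the sets $A^\pm$ force $X\subseteq\{x_2=0\}$, and then $C$ forces $X\subseteq T_F$. At the other two nonzero faces, the sets $B^\pm$ force $X\subseteq\{x_2=0\}$. This gives $X\subseteq T_F$ when $F=\widehat K$. At the vertex $(1,0)$, the inequality $x_1\le1$ of $P$ supplies the remaining condition. Each case contradicts $X\not\subseteq T_F$. ∎

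### 5.3. Dual Bounds

In case 1, the proof of Proposition 2 gives a fixed objective, $-\bar g$, whose dual gap is $\Theta(t^{-k})$. Such an objective must have more than one maximizer.

**Corollary 1.** *If $c^\top x$ has a unique maximizer $y$ over $Q$, then $\max_{x\in P_t}c^\top x-c^\top y=O(b^t)$ for some $b<1$.*

*Proof.* Let $e_1,\dots,e_n$ be the unit vectors. For small $\eta>0$, the point $y$ is the unique maximizer over $K$ of each objective $c\pm\eta e_i$. Define $K'$ by the inequalities $(c\pm\eta e_i)^\top(x-y)\le0$ together with a box containing $P$ in its interior. Then $y$ is a vertex of $K'$, and all other points of $Q$ satisfy its inequalities strictly.

By Remark 1, Lemma 1(3), and Proposition 4, the violation of these inequalities on $P_t$ decays geometrically. Averaging the two inequalities for one index $i$ gives the result. ∎

## 6. Conclusion

The order of an instance determines whether its closure converges polynomially, and with which exponent. Among the remaining instances, traps separate linear convergence from a far faster regime. Maximal DD-free boxes realize all three cases and every admissible exponent.

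Three questions remain open here. We have not determined the exact growth of $R(\varepsilon)$ within case 3. Our constants depend on the instance, and our procedure for computing the invariants is not claimed to be efficient. Finally, the oracle closure without a pool inherits the lower bounds of the box closure and attains every rate listed above, but we have not shown that it attains no others.
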